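\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\trans}{^{\mathsf T}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Abf}{{\bm A}}
\newcommand{\Bbf}{{\bm B}}
\newcommand{\Cbf}{{\bm C}}
\newcommand{\Hbf}{{\bm H}}
\newcommand{\Pbf}{{\bm P}}
\newcommand{\Qbf}{{\bm Q}}
\newcommand{\Rbf}{{\bm R}}
\newcommand{\Sbf}{{\bm S}}
\newcommand{\Tbf}{{\bm T}}
\newcommand{\Xbf}{{\bm X}}
\newcommand{\Xibf}{{\bm \Xi}}
\newcommand{\Deltabf}{{\bm \Delta}}
\newcommand{\mubf}{{\bm \mu}}
\newcommand{\ubf}{{\bm u}}
\newcommand{\vbf}{{\bm v}}
\newcommand{\ybf}{{\bm y}}
\newcommand{\zbf}{{\bm z}}

\title{\Large\textbf{Degrees of Freedom in Regularized Matrix Regression:\\ A Short Proof}}
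\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Images and multichannel signals enter a regression as matrix covariates, and the nuclear norm is the standard penalty for obtaining a coefficient of low rank. Tuning this penalty by an information criterion calls for the degrees of freedom of the fit, for which Zhou and Li gave an unbiased estimate under an orthonormal design. The usual derivations of their formula either differentiate the singular value decomposition or quote a general differentiation theorem for matrix functions. This article gives a proof that does neither. The soft thresholded version $\Sbf$ of a matrix $\Abf$ satisfies $\Abf\Abf\trans\Sbf=\Sbf\Abf\trans\Abf$, and the fractions in the formula can be read off from a single entry of this identity. One calculation of three displayed lines covers square, tall and wide matrices alike.
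\end{abstract}

\section{Introduction}

In many studies the record of each subject is a matrix. An electroencephalogram, for example, lists voltages by time and electrode. To regress a response on such a record, \citet{ZhouLi12} penalize the singular values of the coefficient matrix. Their main statistical result, Theorem 3 of that paper, is a closed form unbiased estimate of the degrees of freedom of the nuclear norm regularized fit, which makes AIC and BIC available for tuning. Under an orthonormal design the fit is $\Sbf(\Abf)$, where $\Abf$ is the least squares estimate and the map $\Sbf$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. Stein's lemma reduces the problem to finding the divergence of $\Sbf$. The obstacle is that a change in one entry of $\Abf$ moves the singular vectors as well as the singular values. In this article we avoid following that motion by means of the identity
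\begin{equation}\label{eqn:commute}
  \Abf\Abf\trans\,\Sbf(\Abf)=\Sbf(\Abf)\,\Abf\trans\Abf .
\end{equation}

A small example shows the whole idea. Take $\lambda=2$ and
\[
  \Abf=\begin{pmatrix}3&t\\0&1\end{pmatrix},\qquad
  \Abf\Abf\trans=\begin{pmatrix}9+t^2&t\\t&1\end{pmatrix},\qquad
  \Abf\trans\Abf=\begin{pmatrix}9&3t\\3t&1+t^2\end{pmatrix}.
\]
With $s_{ij}$ denoting the entries of $\Sbf(\Abf)$, the $(1,2)$ entry of \eqref{eqn:commute} reads
\[
  (9+t^2)s_{12}+ts_{22}=3ts_{11}+(1+t^2)s_{12},
  \qquad\text{that is,}\qquad
  \frac{s_{12}}{t}=\frac{3s_{11}-s_{22}}{8}.
\]
As $t\to0$ we have $\Sbf(\Abf)\to\mathrm{diag}(1,0)$, so $\partial s_{12}/\partial a_{12}=3/8$ at $t=0$. The singular vectors of the perturbed matrix were never computed.

The general case is no harder, and it simplifies the existing proofs in three ways. First, no singular vector is differentiated, so there is no need for a smooth choice of singular vectors, the implicit function theorem, or a perturbation expansion. Second, each off-diagonal term of the divergence comes from one exact scalar equation. No coupled system is solved, and the rest of the Jacobian is never formed. Third, rectangular matrices need no separate treatment. Beyond elementary linear algebra and measure theory, the only result we quote is Stein's lemma for Lipschitz maps, which earlier proofs use as well.

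Two lines of earlier work lead to the same formula. The first differentiates the singular value decomposition. This is the method of \citet{Candes13}, whose result remains the standard reference \citep[see, e.g.,][]{Yang26}, and of \citet{Deledalle12}. One solves a $2\times2$ linear system for the rotation rates of each pair of left and right singular vectors, assembles the Jacobian by the product rule, and takes its trace. Related calculations for reduced rank estimators appear in \citet{Mukherjee15} and \citet{Yuan16}. The second line goes through general theorems on matrix functions. \citet{MazumderWeng20} embed $\Abf$ in a symmetric matrix and apply the derivative formula of \citet{Shapiro02}, and \citet{Noferini17} proves a formula of this kind for rectangular matrices. These papers treat more general maps than $\Sbf$.

Our ingredients also have precedents. Identity \eqref{eqn:commute} is a special case of Proposition 3.5 in \citet{Arrigo15}. Solving a commutation relation for off-diagonal entries is the idea behind the recurrence of \citet{Parlett76} for functions of triangular matrices. \citet{Drusvyatskiy15} also avoid derivatives of eigenvectors: they obtain the Hessian of a smooth spectral function of a symmetric matrix from tangent spaces to group orbits. What we have not seen before is the use of \eqref{eqn:commute}, through the exact relation \eqref{eqn:key} below, to derive the degrees of freedom.

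Section \ref{sec:svt} describes the thresholding map and its divergence. Section \ref{sec:dof} states the degrees of freedom theorem, and Section \ref{sec:discussion} comments on the reach of the method. Complete proofs are in the Appendix.

\section{Singular Value Thresholding}
\label{sec:svt}

The space $\mathbb R^{p_1\times p_2}$ carries the inner product $\langle\Abf,\Cbf\rangle=\mathrm{tr}(\Abf\trans\Cbf)$ and the corresponding norm $\|\cdot\|_\Fr$. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. Let $q=\min\{p_1,p_2\}$, fix $\lambda\ge0$, and write a singular value decomposition as
\begin{equation}\label{eqn:svd}
  \Abf=\sum_{k=1}^q\sigma_k\ubf_k\vbf_k\trans .
\end{equation}
Here $\ubf_1,\ldots,\ubf_{p_1}$ and $\vbf_1,\ldots,\vbf_{p_2}$ are orthonormal bases, and the $\sigma_k\ge0$ may come in any order. Symbols with an index out of range are zero: $\sigma_k=0$ for $k>q$, $\ubf_k=\bm 0$ for $k>p_1$, and $\vbf_k=\bm 0$ for $k>p_2$. Thus $\Abf\vbf_k=\sigma_k\ubf_k$ and $\Abf\trans\ubf_k=\sigma_k\vbf_k$ for every $k$. Put $b_k=(\sigma_k-\lambda)_+$.

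The following lemma is standard \citep{Cai10,Moreau65}. We include its proof to keep the article self-contained.

\begin{lemma}\label{lem:svt}
For any decomposition \eqref{eqn:svd}, the unique minimizer of $\frac12\|\Abf-\Cbf\|_\Fr^2+\lambda\|\Cbf\|_*$ over $\Cbf$ is
\[
  \Sbf(\Abf)=\sum_{k=1}^q b_k\ubf_k\vbf_k\trans .
\]
Moreover, $\|\Sbf(\Abf)-\Sbf(\Abf')\|_\Fr\le\|\Abf-\Abf'\|_\Fr$ for all $\Abf$ and $\Abf'$.
\end{lemma}

\noindent
Identity \eqref{eqn:commute} follows for every $\Abf$, since both sides equal $\sum_k\sigma_k^2b_k\ubf_k\vbf_k\trans$. From it we obtain the divergence of $\Sbf$, that is, the trace of its derivative.

\begin{proposition}\label{prop:div}
If $\sigma_1,\ldots,\sigma_q$ are distinct and positive and $\Sbf$ is differentiable at $\Abf$, then
\begin{equation}\label{eqn:div}
  \dvg\Sbf(\Abf)=\sum_{i=1}^q1_{\{b_i>0\}}
  +\sum_{\substack{i\le p_1,\ j\le p_2\\ i\ne j}}
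  \frac{\sigma_ib_i-\sigma_jb_j}{\sigma_i^2-\sigma_j^2}.
\end{equation}
\end{proposition}

\noindent
The right side has $p_1p_2$ terms, one for each direction $\ubf_i\vbf_j\trans$.

\section{Degrees of Freedom}
\label{sec:dof}

Suppose that
\begin{equation}\label{eqn:model}
  y_m=\langle\Xbf_m,\Bbf\rangle+\epsilon_m,\qquad m=1,\ldots,n,
\end{equation}
where the $\Xbf_m\in\mathbb R^{p_1\times p_2}$ are fixed and the errors are independent $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. Let $\Xibf$ be the matrix with rows $(\vect\Xbf_m)\trans$. The design is called orthonormal if $\Xibf\trans\Xibf=\bm I_{p_1p_2}$. The regularized estimate is
\[
  \widehat\Bbf_\lambda=\operatorname*{argmin}_{\Cbf}\
  \frac12\sum_{m=1}^n(y_m-\langle\Xbf_m,\Cbf\rangle)^2+\lambda\|\Cbf\|_* ,
\]
with singular values $b_1(\lambda)\ge\cdots\ge b_q(\lambda)$ and fitted values $\hat\ybf=\Xibf\vect\widehat\Bbf_\lambda$. Its degrees of freedom \citep{Efron04} are
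\[
  \df(\lambda)=\frac1{\sigma_\epsilon^2}\sum_{m=1}^n\mathrm{cov}(\hat y_m,y_m).
\]

We use Stein's lemma in the following form. A Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere, with bounded derivative, and for $\zbf\sim N(\mubf,\sigma_\epsilon^2\bm I_d)$,
\begin{equation}\label{eqn:stein}
  \E\langle F(\zbf),\zbf-\mubf\rangle=\sigma_\epsilon^2\,\E\{\dvg F(\zbf)\}.
\end{equation}
The first assertion is Rademacher's theorem \citep[Section 3.1.2]{EvansGariepy92}. The second is integration by parts along each coordinate \citep[Lemma 2]{Stein81}. \citet[Section III]{Candes13} justify the use of Stein's lemma for $\Sbf$ in the same way.

\begin{theorem}[Zhou and Li]\label{thm:dof}
Let model \eqref{eqn:model} hold with an orthonormal design and any $\Bbf$, and let $\lambda\ge0$. With probability one, the least squares estimate $\widehat\Bbf_{\mathrm{LS}}$ has singular values $\sigma_1>\cdots>\sigma_q>0$. If $\sigma_j=0$ for $j>q$ and
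\begin{equation}\label{eqn:dof}
  \widehat{\df}(\lambda)=\sum_{i=1}^q1_{\{b_i(\lambda)>0\}}
  \Bigg(1+\sum_{\substack{1\le j\le p_1\\ j\ne i}}
  \frac{\sigma_i(\sigma_i-\lambda)}{\sigma_i^2-\sigma_j^2}
  +\sum_{\substack{1\le j\le p_2\\ j\ne i}}
  \frac{\sigma_i(\sigma_i-\lambda)}{\sigma_i^2-\sigma_j^2}\Bigg),
\end{equation}
then $\E\{\widehat{\df}(\lambda)\}=\df(\lambda)$.
\end{theorem}

Formula \eqref{eqn:dof} is \eqref{eqn:div} with its terms regrouped. We add three remarks, none of which is needed for the proof.

First, the form \eqref{eqn:div} explains why the estimate never exceeds the naive parameter count, as \citet{ZhouLi12} observed numerically. For $\sigma_i>\sigma_j$, the fraction in \eqref{eqn:div} equals $1-\lambda/(\sigma_i+\sigma_j)$ if both values exceed $\lambda$, equals $(\sigma_i^2-\lambda\sigma_i)/(\sigma_i^2-\sigma_j^2)\le1$ if only $\sigma_i$ does, and vanishes otherwise. Hence a fit of rank $r$ has $\widehat{\df}(\lambda)\le r(p_1+p_2)-r^2$.

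Second, the theorem also covers the version that \citet{ZhouLi12} state in terms of the singular values $\tilde\sigma_i$ of the ridge estimate with parameter $\tau$. Under an orthonormal design $\tilde\sigma_i=\sigma_i/(1+\tau)$, so the fractions in that version are the same as those in \eqref{eqn:dof}:
\[
  \frac1{1+\tau}\,
  \frac{\tilde\sigma_i\{(1+\tau)\tilde\sigma_i-\lambda\}}{\tilde\sigma_i^2-\tilde\sigma_j^2}
  =\frac{\sigma_i(\sigma_i-\lambda)}{\sigma_i^2-\sigma_j^2}.
\]

Third, Rademacher's theorem is only a convenience. A supplement at the end of the Appendix shows directly, again from \eqref{eqn:commute}, that $\Sbf$ is differentiable wherever the singular values are distinct, positive and different from $\lambda$.

\section{Discussion}
\label{sec:discussion}

The degrees of freedom involve only the trace of a Jacobian. In the basis $\ubf_i\vbf_j\trans$, the terms of that trace with $i=j$ are derivatives of a scalar function, and identity \eqref{eqn:commute} determines all the others. The shape of the soft threshold plays no part in the second step. For any Lipschitz map given by $\Abf\mapsto\sum_kf(\sigma_k)\ubf_k\vbf_k\trans$, the same proof yields \eqref{eqn:div} with $f(\sigma_i)$ in place of $b_i$ and $f'(\sigma_i)$ in place of the indicator, in agreement with \citet{Candes13}.

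The argument has the same limits as the original theorem. It claims no unbiasedness for designs that are not orthonormal. It also does not address discontinuous rules such as hard thresholding, for which Stein's lemma itself can fail \citep{Hansen17,MazumderWeng20}.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:svt}}

Let $\Sbf=\sum_kb_k\ubf_k\vbf_k\trans$ and $\Rbf=\Abf-\Sbf=\sum_k\min\{\sigma_k,\lambda\}\ubf_k\vbf_k\trans$. Then $\langle\Rbf,\Sbf\rangle=\lambda\|\Sbf\|_*$. Since $\ubf\trans\Rbf\vbf\le\lambda$ for all unit vectors $\ubf$ and $\vbf$, expanding any $\Cbf$ in its own singular value decomposition gives $\langle\Rbf,\Cbf\rangle\le\lambda\|\Cbf\|_*$. Therefore
\begin{equation}\label{eqn:subgrad}
  \langle\Abf-\Sbf,\Cbf-\Sbf\rangle\le\lambda\|\Cbf\|_*-\lambda\|\Sbf\|_* .
\end{equation}
Because $\|\Abf-\Cbf\|_\Fr^2=\|\Abf-\Sbf\|_\Fr^2-2\langle\Abf-\Sbf,\Cbf-\Sbf\rangle+\|\Cbf-\Sbf\|_\Fr^2$, the objective at $\Cbf$ exceeds that at $\Sbf$ by at least $\frac12\|\Cbf-\Sbf\|_\Fr^2$. This proves the first claim.

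Now let $\Sbf'=\Sbf(\Abf')$. Adding \eqref{eqn:subgrad} with $\Cbf=\Sbf'$ to its counterpart for $\Abf'$ with $\Cbf=\Sbf$ gives $\|\Sbf-\Sbf'\|_\Fr^2\le\langle\Abf-\Abf',\Sbf-\Sbf'\rangle$. The Cauchy--Schwarz inequality proves the second claim. \qed

\subsection*{Proof of Proposition \ref{prop:div}}

Keep the vectors in \eqref{eqn:svd} fixed. For $i\le p_1$ and $j\le p_2$, put
\[
  \Abf_t=\Abf+t\,\ubf_i\vbf_j\trans,\qquad
  \Sbf_t=\Sbf(\Abf_t),\qquad
  d_{ij}=\lim_{t\to0}\frac{\ubf_i\trans(\Sbf_t-\Sbf_0)\vbf_j}{t}.
\]
The matrices $\ubf_i\vbf_j\trans$ form an orthonormal basis of $\mathbb R^{p_1\times p_2}$, so $\dvg\Sbf(\Abf)=\sum_{i,j}d_{ij}$.

If $i=j$, the perturbation only replaces $\sigma_i$ by $\sigma_i+t$ in \eqref{eqn:svd}. By Lemma \ref{lem:svt}, the quotient is $\{(\sigma_i+t-\lambda)_+-(\sigma_i-\lambda)_+\}/t$ for small $t$. Letting $t\uparrow0$ gives $d_{ii}=1_{\{b_i>0\}}$.

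If $i\ne j$, then
\begin{align*}
  \Abf_t\Abf_t\trans\ubf_i&=\Abf_t(\sigma_i\vbf_i+t\vbf_j)=(\sigma_i^2+t^2)\ubf_i+t\sigma_j\ubf_j,\\
  \Abf_t\trans\Abf_t\vbf_j&=\Abf_t\trans(\sigma_j\ubf_j+t\ubf_i)=(\sigma_j^2+t^2)\vbf_j+t\sigma_i\vbf_i.
\end{align*}
Multiply \eqref{eqn:commute}, applied to $\Abf_t$, by $\ubf_i\trans$ on the left and by $\vbf_j$ on the right. The terms in $t^2$ cancel, leaving
\begin{equation}\label{eqn:key}
  (\sigma_i^2-\sigma_j^2)\,\ubf_i\trans\Sbf_t\vbf_j
  =t\,\big(\sigma_i\,\ubf_i\trans\Sbf_t\vbf_i-\sigma_j\,\ubf_j\trans\Sbf_t\vbf_j\big).
\end{equation}
At least one of $i,j$ is at most $q$, so $\sigma_i\ne\sigma_j$. Also $\ubf_i\trans\Sbf_0\vbf_j=0$, and $\ubf_k\trans\Sbf_t\vbf_k\to b_k$ for every $k$ by continuity. Dividing \eqref{eqn:key} by $t$ and letting $t\to0$ gives $d_{ij}=(\sigma_ib_i-\sigma_jb_j)/(\sigma_i^2-\sigma_j^2)$. \qed

\subsection*{Proof of Theorem \ref{thm:dof}}

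Let $\Abf=\widehat\Bbf_{\mathrm{LS}}$. Orthonormality gives $\vect\Abf=\Xibf\trans\ybf\sim N(\vect\Bbf,\sigma_\epsilon^2\bm I)$ and
\[
  \|\ybf-\Xibf\vect\Cbf\|_2^2=\|\Abf-\Cbf\|_\Fr^2+\|\ybf\|_2^2-\|\Abf\|_\Fr^2 .
\]
By Lemma \ref{lem:svt}, $\widehat\Bbf_\lambda=\Sbf(\Abf)$ and $b_i(\lambda)=b_i$. Since $\Sbf$ is Lipschitz, \eqref{eqn:stein} yields
\[
  \sigma_\epsilon^2\,\df(\lambda)
  =\E\{\hat\ybf\trans(\ybf-\Xibf\vect\Bbf)\}
  =\E\langle\Sbf(\Abf),\Abf-\Bbf\rangle
  =\sigma_\epsilon^2\,\E\{\dvg\Sbf(\Abf)\}.
\]
The product $\prod_{i\le q}\sigma_i^2\prod_{i<j\le q}(\sigma_i^2-\sigma_j^2)^2$ is the determinant times the discriminant of the $q\times q$ Gram matrix of $\Abf$. It is thus a nonzero polynomial in the entries of $\Abf$, and it vanishes only on a null set. So the singular values are almost surely distinct and positive. As $\Sbf$ is also almost surely differentiable at $\Abf$, formula \eqref{eqn:div} holds almost surely. Finally, write each fraction in \eqref{eqn:div} as
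\[
  \frac{\sigma_ib_i}{\sigma_i^2-\sigma_j^2}+\frac{\sigma_jb_j}{\sigma_j^2-\sigma_i^2},
\]
and recall that $b_k=1_{\{b_k>0\}}(\sigma_k-\lambda)$, which is zero for $k>q$. The first parts give the sums over $j\le p_2$ in \eqref{eqn:dof}. The second parts, after exchanging the names $i$ and $j$, give the sums over $j\le p_1$. Hence $\dvg\Sbf(\Abf)=\widehat{\df}(\lambda)$ almost surely. \qed

\subsection*{Supplement: differentiability without Rademacher's theorem}

This part proves the third remark of Section \ref{sec:dof} and is not used above. Let $\sigma_1,\ldots,\sigma_q$ be distinct, positive and different from $\lambda$. We may assume $\lambda>0$, since otherwise $\Sbf$ is the identity. Lemma \ref{lem:svt} gives $\Sbf(\Pbf\Abf\Qbf)=\Pbf\Sbf(\Abf)\Qbf$ for orthogonal $\Pbf$ and $\Qbf$, so we may also take $\Abf$ diagonal with entries $\sigma_i$. For $h=\|\Hbf\|_\Fr\to0$, put
\[
  \Tbf=\Sbf(\Abf+\Hbf),\qquad \Rbf=\Abf+\Hbf-\Tbf,\qquad \Deltabf=\Tbf-\Sbf(\Abf).
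\]
By Lemma \ref{lem:svt}, $\Deltabf$ and the off-diagonal entries of $\Tbf$ and $\Rbf$ are $O(h)$.

Expanding \eqref{eqn:commute} at $\Abf+\Hbf$ shows that $\Abf\Abf\trans\Deltabf-\Deltabf\Abf\trans\Abf$ is a linear function of $\Hbf$ plus $O(h^2)$. Its $(i,j)$ entry is $(\sigma_i^2-\sigma_j^2)\Delta_{ij}$, so the off-diagonal entries of $\Sbf$ are differentiable at $\Abf$.

Lemma \ref{lem:svt} also gives $\Rbf\Rbf\trans\Tbf=\lambda^2\Tbf$. In the $(i,i)$ entry $\sum_{k,l}R_{ik}R_{lk}T_{li}$ of the left side, every term other than $k=l=i$ has at least two off-diagonal factors. Thus $(R_{ii}^2-\lambda^2)T_{ii}=O(h^2)$, where $R_{ii}\to\min\{\sigma_i,\lambda\}$ and $T_{ii}\to b_i$. If $\sigma_i<\lambda$, it follows that $T_{ii}=O(h^2)$. If $\sigma_i>\lambda$, it follows that $R_{ii}=\lambda+O(h^2)$, that is, $T_{ii}=b_i+H_{ii}+O(h^2)$. So the diagonal entries are differentiable as well. \qed

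\begin{thebibliography}{99}

\bibitem[Arrigo et~al.(2015)]{Arrigo15}
Arrigo, F., Benzi, M., and Fenu, C. (2015).
Computation of generalized matrix functions. arXiv:1512.01446.

\bibitem[Cai et~al.(2010)]{Cai10}
Cai, J.-F., Cand\`es, E.~J., and Shen, Z. (2010).
A singular value thresholding algorithm for matrix completion.
{\em SIAM Journal on Optimization}, 20:1956--1982.

\bibitem[Cand\`es et~al.(2013)]{Candes13}
Cand\`es, E.~J., Sing-Long, C.~A., and Trzasko, J.~D. (2013).
Unbiased risk estimates for singular value thresholding and spectral estimators.
{\em IEEE Transactions on Signal Processing}, 61:4643--4657.

\bibitem[Deledalle et~al.(2012)]{Deledalle12}
Deledalle, C.-A., Vaiter, S., Peyr\'e, G., Fadili, J., and Dossal, C. (2012).
Risk estimation for matrix recovery with spectral regularization. arXiv:1205.1482.

\bibitem[Drusvyatskiy and Kempton(2015)]{Drusvyatskiy15}
Drusvyatskiy, D. and Kempton, C. (2015).
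Variational analysis of spectral functions simplified. arXiv:1506.05170.

\bibitem[Efron(2004)]{Efron04}
Efron, B. (2004).
The estimation of prediction error: covariance penalties and cross-validation.
{\em Journal of the American Statistical Association}, 99:619--632.

\bibitem[Evans and Gariepy(1992)]{EvansGariepy92}
Evans, L.~C. and Gariepy, R.~F. (1992).
{\em Measure Theory and Fine Properties of Functions}. CRC Press, Boca Raton.

\bibitem[Hansen(2017)]{Hansen17}
Hansen, N.~R. (2017).
A comment on Stein's unbiased risk estimate for reduced rank estimators. arXiv:1708.09657.

\bibitem[Mazumder and Weng(2020)]{MazumderWeng20}
Mazumder, R. and Weng, H. (2020).
Computing the degrees of freedom of rank-regularized estimators and cousins.
{\em Electronic Journal of Statistics}, 14:1348--1385.

\bibitem[Moreau(1965)]{Moreau65}
Moreau, J.-J. (1965).
Proximit\'e et dualit\'e dans un espace hilbertien.
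{\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299.

\bibitem[Mukherjee et~al.(2015)]{Mukherjee15}
Mukherjee, A., Chen, K., Wang, N., and Zhu, J. (2015).
On the degrees of freedom of reduced-rank estimators in multivariate regression.
{\em Biometrika}, 102:457--477.

\bibitem[Noferini(2017)]{Noferini17}
Noferini, V. (2017).
A formula for the Fr\'echet derivative of a generalized matrix function.
{\em SIAM Journal on Matrix Analysis and Applications}, 38:434--457.

\bibitem[Parlett(1976)]{Parlett76}
Parlett, B.~N. (1976).
A recurrence among the elements of functions of triangular matrices.
{\em Linear Algebra and its Applications}, 14:117--121.

\bibitem[Shapiro(2002)]{Shapiro02}
Shapiro, A. (2002).
On differentiability of symmetric matrix valued functions.
Preprint, Georgia Institute of Technology.

\bibitem[Stein(1981)]{Stein81}
Stein, C.~M. (1981).
Estimation of the mean of a multivariate normal distribution.
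{\em Annals of Statistics}, 9:1135--1151.

\bibitem[Yang et~al.(2026)]{Yang26}
Yang, G., Wang, Z., and Yang, G. (2026).
Smooth hard-thresholding for singular values with Stein's unbiased risk estimate. arXiv:2606.06632.

\bibitem[Yuan(2016)]{Yuan16}
Yuan, M. (2016).
Degrees of freedom in low rank matrix estimation.
{\em Science China Mathematics}, 59:2485--2502.

\bibitem[Zhou and Li(2012)]{ZhouLi12}
Zhou, H. and Li, L. (2012).
Regularized matrix regression. arXiv:1204.3331.
Published in {\em Journal of the Royal Statistical Society, Series B}, 76:463--483, 2014.

\end{thebibliography}

\end{document}
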